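# The Computational Threshold of Robust Tensor Completion in the Fully-Connected Tensor Network Format

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully-connected tensor network (FCTN) decomposition describes an $N$th-order tensor of side $I$ and rank $R$ by $NIR^{N-1}$ parameters. It compresses the tensor until $R$ is close to $I$, whereas guarantees for robust tensor completion (RTC) based on unfoldings stop at $R\approx I^{2/N}$. In this paper, we show that this gap is computational. Exhaustive search recovers every bounded FCTN tensor with $R\le I^{1-\epsilon}$ up to vanishing error. However, if the Legendre pseudorandom generator is exponentially secure, then no algorithm of complexity $(I^N)^c$ improves on the observed data itself at $R=I^{O(c/N)}$, even when every entry is observed. Under this assumption the polynomial-time threshold is therefore $R=I^{\Theta(1/N)}$, and the FCTN nuclear norm attains it up to a constant in the exponent. Under the pseudorandomness of random local functions, we exclude every polynomial running time at $R=I^{O(N^{-1/2+\epsilon})}$. Without any assumption, we show that polynomial estimators and sum-of-squares relaxations of degree $I^{\Omega(1/N)}$ fail at $R=I^{45/N}$.

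## 1. Introduction

The robust tensor completion (RTC) problem asks for a structured tensor $\mathcal X_0$ from a subset of its entries, some of which are grossly wrong. Following the matrix case [1], it is usually written as
$$
\min_{\mathcal X,\mathcal E}\ \operatorname{rank}(\mathcal X)+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\ \mathcal P_\Omega(\mathcal X+\mathcal E)=\mathcal P_\Omega(\mathcal O),
$$
where $\mathcal O$ is the observation and $\mathcal P_\Omega$ keeps the observed entries. Each tensor decomposition supplies its own rank. A more expressive decomposition describes more data with fewer parameters, and one hopes that it also lets us recover more data. We examine this hope for $N$th-order tensors of side $I$.

For the Tucker, tensor train (TT) and tensor ring (TR) decompositions, recovery methods are built on unfolding matrices [2, 3, 4], and the TT decomposition can be computed by successive singular value decompositions (SVDs) [5]. In all three formats, some balanced unfolding has rank at most the number of parameters. Hence matrix methods can detect any model with far fewer than $I^{\lfloor N/2\rfloor}$ parameters.

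The FCTN decomposition of Zheng *et al.* [6] joins every two cores by a bond. Liu *et al.* [7] brought it to the RTC problem with two models. The convex model RC-FCTN penalizes the FCTN nuclear norm, a weighted sum over all balanced unfoldings, and the nonconvex model RNC-FCTN fits the cores directly. The recovery theorem stated in [7] requires the product of the bond dimensions across a balanced cut to be below the size of the unfolding. With all bond dimensions equal to $R$, this means $R\lesssim I^{1/\lceil N/2\rceil}$. However, the decomposition compresses until $R\approx I$. It is natural to ask whether a tighter surrogate, a nonconvex method, or an SVD-based decomposition can use the range in between.

The known lower bounds do not decide this question. The NP-hardness results of Hillar and Lim [8] concern worst-case instances of rank and approximation problems. The hardness of contraction [9] concerns networks whose cores are given. The barrier of Barak and Moitra [10] concerns fewer than $I^{N/2}$ observed entries, and it disappears at a constant sampling ratio. Cryptographic lower bounds for learning [11, 12] usually give the learner a tiny part of the table of a function, whereas an RTC algorithm may read all of it. Our setting is closest to the natural proofs of Razborov and Rudich [13], and we borrow their principle that a pseudorandom table defeats every efficient test. The task is to fit such a table into an FCTN whose rank is close to the unfolding threshold.

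This paper makes three contributions.

(i) We determine the order of the polynomial-time threshold, assuming that the Legendre generator is exponentially secure. A convex model succeeds below $R=I^{1/\lceil N/2\rceil}$ and a nonconvex one below $R=I$ (Theorem 1). At $R=I^{Cc/N}$, no algorithm of complexity $(I^N)^c$ does better than returning its input (Theorem 3). The key step is unconditional: a segment of the Legendre sequence modulo $p$ has FCTN rank $p^{O(1/N^2)}$ (Theorem 2).

(ii) Under a different assumption, on random local functions, we obtain the same conclusion at $R=I^{O(N^{-1/2+\epsilon})}$ for all polynomial-time algorithms, including those whose exponent depends on $N$ (Theorem 4). Either assumption also excludes a tractable tight surrogate of the FCTN rank and an FCTN analogue of the TT-SVD (Corollary 1).

(iii) We construct tensors of FCTN rank at most $I^{45/N}$ in which any $I^{2/N}$ entries are independent random signs. This gives unconditional lower bounds for polynomial estimators and sum-of-squares relaxations, with an exponent of the optimal order (Theorem 5).

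Section 2 fixes the notation and the assumptions. Section 3 proves the recovery guarantees. Sections 4 and 5 prove the conditional and the unconditional lower bounds. Section 6 discusses consequences and limitations, and Section 7 concludes.

## 2. Preliminaries

Throughout, $N\ge3$ is fixed, $I=2^b\to\infty$, and $M=I^N$ is the number of entries. An index $x=(x_1,\dots,x_N)$ is identified with a string of $Nb$ bits, and also with the integer in $[0,M)$ that has these binary digits. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. A *sign tensor* has entries $\pm1$, and $\mathcal U$ denotes a uniformly random sign tensor. Constants written with the letter $C$ never depend on $N$ or $I$.

**Definition 1** (FCTN decomposition [6]). An FCTN decomposition of $\mathcal X$ with bond dimensions $R_{j,k}=R_{k,j}$ is an expression
$$
\mathcal X(x)=\mathrm{FCTN}(\mathcal G)(x):=\sum_{(r_{j,k})}\ \prod_{k=1}^N\mathcal G_k\big(x_k,(r_{j,k})_{j\ne k}\big),
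$$
where the cores $\mathcal G_k$ are real and $r_{j,k}=r_{k,j}$ takes $R_{j,k}$ values. We say that $\mathcal X$ has *FCTN rank at most $R$* if it has such a decomposition with all $R_{j,k}\le R$. We write $\mathbb T(R)$ for the set of these tensors with $\|\mathcal X\|_\infty\le1$.

Every tensor has FCTN rank at most $I$, because it can be stored in one core. The FCTN rank is subadditive, as one sees by using block-diagonal cores.

**Definition 2** (FCTN nuclear norm [7]). Let $\mathbf X_{[k]}$ range over the unfoldings of $\mathcal X$ with $\lfloor N/2\rfloor$ row modes. For weights $\alpha_k\ge0$ with sum one, put $\|\mathcal X\|_{\rm FCTN}=\sum_k\alpha_k\|\mathbf X_{[k]}\|_*$.

**Definition 3** (Observation model). Fix $\rho\in(0,1]$ and $\gamma\in[0,1/2)$. Each entry of $\mathcal X_0$ is observed independently with probability $\rho$, and each observed entry is corrupted independently with probability $\gamma$. The error of an estimator is
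$$
\operatorname{err}(\hat{\mathcal X})=\mathbb E\|\hat{\mathcal X}-\mathcal X_0\|_1/M .
$$

Our upper bounds allow arbitrary corrupted values. Our lower bounds use only salt-and-pepper noise, in which a corrupted entry is replaced by an independent random sign. For a sign tensor under this noise, the trivial estimator $\mathcal P_\Omega(\mathcal O)$ has error
$$
e_0=1-\rho+\rho\gamma .
$$

**Definition 4** (Algorithms and pseudorandomness). An *algorithm of size $s$* is a randomized Boolean circuit of size $s$, whose numerical outputs are written in binary. A random string or sign tensor is *$s$-pseudorandom* if, uniformly over algorithms of size $s$, the acceptance probabilities on it and on a uniform input differ by $o(1)$.

A classical algorithm with running time $M^c$ has size $M^{O(c)}$, so lower bounds on size apply to running time.

**Lemma 1** [6]. If $\mathcal X$ has FCTN rank at most $R$, then every unfolding with $d$ row modes has rank at most $R^{d(N-d)}$.

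**Lemma 2** (Warren's bound [14, 15]). Any $m\ge P$ real polynomials of degree at most $N$ in $P$ variables take at most $(8eNm/P)^P$ sign vectors in $\{-1,0,1\}^m$.

We now state the two assumptions. Each is used separately, and only for Theorems 3 and 4 and their consequences. For an odd prime $p$, let $\chi_p(a)=1$ if $a$ is a square modulo $p$, including zero, and let $\chi_p(a)=-1$ otherwise.

**Assumption 1** (Legendre generator). There is $\sigma\in(0,1]$ and, for every large $\lambda$, a prime $p$ of $\lambda$ bits such that the string $(\chi_p(a+j))_{0\le j<p^\sigma}$, with $a$ uniform modulo $p$, is $p^\sigma$-pseudorandom.

This generator was proposed by Damgård [16]. The known classical attacks cost a fixed power of $p$ [17, 18].

An $(n,n^t,m)$-hypergraph $H$ is a list of $n^t$ ordered $m$-tuples of distinct vertices from $\{1,\dots,n\}$. For a predicate $Q:\{0,1\}^m\to\{0,1\}$ and a seed $s\in\{0,1\}^n$, Goldreich's function [19] is
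$$
f_{H,Q}(s)=\big(Q(s_{j_1},\dots,s_{j_m})\big)_{(j_1,\dots,j_m)\in H}.
$$

**Assumption 2** (Random local functions). There is a constant $\kappa$ such that every integer $t\ge2$ admits a predicate $Q$ on $m\le\kappa t$ bits with the following property. For every $c$, a uniformly random $(n,n^t,m)$-hypergraph $H$ is such that, with probability $1-o(1)$, no algorithm of size $n^c$ distinguishes $f_{H,Q}(s)$ from a uniform string with advantage $n^{-c}$. Here $s$ is uniform.

This is the nonuniform form of a conjecture of Applebaum and Lovett [20], whose XOR-MAJ predicates are candidates with $\kappa=42$. See [12, Section 2.2] for a discussion.

## 3. Recovery guarantees for the convex and nonconvex models

Let $R$ be an integer and $r=R^{\lfloor N/2\rfloor\lceil N/2\rceil}$. We consider the following constrained versions of RC-FCTN and RNC-FCTN:
$$
\min_{\mathcal X}\ \|\mathcal P_\Omega(\mathcal O-\mathcal X)\|_1,\quad\text{s.t. }\ \|\mathcal X\|_\infty\le1,\ \ \|\mathcal X\|_{\rm FCTN}\le\sqrt{rM},\tag{3.1}
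$$
$$
\min_{\mathcal X}\ \|\mathcal P_\Omega(\mathcal O-\mathcal X)\|_1,\quad\text{s.t. }\ \mathcal X\in\mathbb T(R).\tag{3.2}
$$
A *solution* means a feasible point whose objective value is within $1$ of the infimum. Model (3.1) is convex and involves at most $2^N\le M$ unfoldings. It can therefore be solved in time polynomial in $M$, with an exponent independent of $N$.

The next theorem supplies the two benchmarks for our lower bounds. Its proof adapts standard arguments for matrices [21, 22].

**Theorem 1.** Uniformly over $\mathcal X_0\in\mathbb T(R)$ and over the corrupted values, the following hold, with implied constants depending on $N,\rho,\gamma$.

(a) A solution of (3.1) has error $O\big((R^{\lceil N/2\rceil}/I)^{\lfloor N/2\rfloor/2}\big)$.

(b) A solution of (3.2) has error $O\big((R/I)^{(N-1)/2}\sqrt{\log I}\big)$.

Thus, for $R\le I^\theta$, the first error vanishes if $\theta<1/\lceil N/2\rceil$, and the second vanishes if $\theta<1$.

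**Proof:** Firstly, we bound the error in terms of the feasible set $\mathbb K$. It contains $\mathcal X_0$ in both models. For (3.1), this follows from Lemma 1 and $\|\mathbf X\|_*\le\sqrt{\operatorname{rank}\mathbf X}\,\|\mathbf X\|_F$.

Let $\xi(x)$ be $1$ at clean observed entries, $-1$ at corrupted entries, and $0$ elsewhere. These variables are independent with mean $\mu=\rho(1-2\gamma)>0$. Comparing the objective at $\hat{\mathcal X}$ and at $\mathcal X_0$ gives $\sum_x\xi(x)|\hat{\mathcal X}(x)-\mathcal X_0(x)|\le1$. Hence
$$
\mu\|\hat{\mathcal X}-\mathcal X_0\|_1\le1+\sup_{\mathcal X\in\mathbb K}\sum_x(\mu-\xi(x))\,|\mathcal X(x)-\mathcal X_0(x)| .
$$
We take expectations and symmetrize. By the contraction inequality [23], applying 1-Lipschitz maps to the coordinates of a set does not increase its Rademacher average. The maps $v\mapsto\xi(x)|v-\mathcal X_0(x)|$ are 1-Lipschitz, so
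$$
\mu M\operatorname{err}(\hat{\mathcal X})\le1+2\,\mathbb E\sup_{\mathcal X\in\mathbb K}\langle\mathcal U,\mathcal X\rangle.\tag{3.3}
$$

Secondly, we estimate the supremum. For (3.1),
$$
\langle\mathcal U,\mathcal X\rangle=\sum_k\alpha_k\langle\mathbf U_{[k]},\mathbf X_{[k]}\rangle\le\sqrt{rM}\,\max_k\|\mathbf U_{[k]}\|.
$$
A random $n_1\times n_2$ sign matrix has expected spectral norm $O(\sqrt{n_1}+\sqrt{n_2})$. Thus (3.3) gives error $O(\sqrt{r/I^{\lfloor N/2\rfloor}})$, which is (a).

For (3.2), let $P=NIR^{N-1}$. We may assume $P\le M$, since otherwise (b) is trivial. Apply Lemma 2 to the polynomials $\mathrm{FCTN}(\mathcal G)(x)-j/M$, for all $x$ and all integers $|j|\le M$. Two members of $\mathbb T(R)$ with the same sign vector are at $\ell_1$ distance at most $1$. So $\mathbb T(R)$ has a $1$-net in this distance of cardinality $\exp(O(P\log I))$. By the subgaussian maximal inequality, the expectation in (3.3) is $O(\sqrt{MP\log I})$. This proves (b). $\square$

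## 4. Lower bounds for polynomial-time algorithms

We first convert computations into FCTN decompositions. We then show that pseudorandom tensors cannot be recovered. Finally, we give one construction of such tensors for each assumption.

### 4.1 Circuit-based FCTN decomposition

**Definition 5** (Table circuit). A *table circuit* is an acyclic circuit whose gates are arbitrary functions from bit strings to bit strings. A bit may be read by any number of gates. The width of a gate is its total number of input and output bits. The *width* of the circuit is the largest gate width, and its *cost* is the sum of the gate widths.

An ordinary Boolean circuit with $s$ gates is a table circuit of width at most $3$ and cost at most $3s$.

**Lemma 3.** Suppose a table circuit of cost $S$ and width $W$ computes $f(x,u)\in\{0,1\}$, where $u$ is an auxiliary bit string, possibly empty. For every $g:\{0,1\}\to\mathbb R$, the tensor $\mathcal X(x)=\sum_u g(f(x,u))$ has FCTN rank at most $R$, where
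$$
\log_2R\le\frac4N\Big(\frac{S+1}{N}+W+b\Big)+2N.\tag{4.1}
$$

**Proof:** Firstly, we distribute the circuit among the cores. Replace each gate by the indicator that its output is correct, and add the factor $g$ on the output bit. Then $\mathcal X(x)$ is the sum of the product of these factors over all bits other than those of $x$.

Assign the factors one at a time to the core whose total width is currently smallest. Say that core $k$ *uses* the bits of its factors and the bits of $x_k$. Each core uses at most $\Lambda=(S+1)/N+W+b$ bits.

For each bit, join the cores that use it by a path of binary links. Given $x_k$ and the values of its links, define core $k$ as follows. Multiply its factors by the indicator that each incident link carries the value of the corresponding bit, and sum over the bits it uses other than those of $x_k$. Contraction forces all copies of a bit to agree, so the network represents $\mathcal X$. (Bits of $u$ that no gate reads only contribute a constant factor.) If $d_{j,k}$ is the number of links between cores $j$ and $k$, then $\sum_kd_{j,k}\le2\Lambda$.

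Secondly, we spread the links evenly, using the two-phase routing of Valiant and Brebner [24]. Split the links between $j$ and $k$ into $N$ bundles of size at most $\lceil d_{j,k}/N\rceil$. If $l\in\{j,k\}$, leave the $l$th bundle in place. Otherwise, pass it through core $l$ by multiplying that core by an identity matrix. The represented tensor is unchanged. The bond between $j$ and $l$ now carries at most
$$
\sum_{k\ne j}\lceil d_{j,k}/N\rceil+\sum_{k\ne l}\lceil d_{l,k}/N\rceil\le4\Lambda/N+2N
$$
binary links, which proves (4.1). $\square$

The second step is where full connectivity matters: the cost of the computation is shared among about $N^2/2$ bonds.

### 4.2 Pseudorandom tensors cannot be recovered

**Lemma 4.** Let $c\ge1$, and let $\mathcal X_0$ be an $M^{c+2}$-pseudorandom sign tensor. Then every algorithm of size $M^c$ has error at least $e_0-o(1)$ on $\mathcal X_0$.

**Proof:** Clipping the output to $[-1,1]$ does not increase the error, so we assume that it is clipped. Consider the following test on a sign tensor $\mathcal Y$. Simulate the sampling and the corruption, run the algorithm to obtain $\hat{\mathcal Y}$, choose a uniform index $x$, and accept with probability $|\hat{\mathcal Y}(x)-\mathcal Y(x)|/2$. Up to a rounding error of $o(1)$, this test has size at most $M^{c+2}$ and accepts with probability equal to half the error of the algorithm.

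Let $\mathcal Y=\mathcal U$, and condition on the observation. A missing entry is a uniform sign, so its expected error is $1$. An observed entry differs from its observed value with probability $\gamma/2$, so its expected error is at least $\gamma$. Thus the error on $\mathcal U$ is at least $e_0$. By pseudorandomness, the error on $\mathcal X_0$ differs from it by $o(1)$. $\square$

### 4.3 Legendre tensors and the threshold $I^{\Theta(1/N)}$

**Theorem 2.** There is an absolute constant $C_0$ with the following property. For every $N\ge3$, every sufficiently large $I$, every prime $p>I^N$ and every $0\le a<p$, the tensor
$$
\mathcal L_{p,a}(x)=\chi_p(a+x)
$$
has FCTN rank at most $p^{C_0/N^2}$.

**Proof:** The network need not compute the Legendre symbol. It can sum over all candidate square roots and check each one by two integer multiplications. So we first show that multiplication is cheap, by evaluation and interpolation in the manner of Toom [25].

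**Lemma 5.** If $\lambda$ is large in terms of $N$, then two $\lambda$-bit integers can be multiplied by a table circuit of cost $O(\lambda)$ and width $O(\lambda/N)$. The implied constants are absolute.

To prove Lemma 5, let $\beta=\lceil\lambda/N^2\rceil$ and assume $2^\beta\ge2N^2$. Write each input with $N^2$ digits in base $2^\beta$. Regard digit number $i+Nj$ as the coefficient of $s^it^j$, where $0\le i,j<N$. The input is then the value of this polynomial at $(s,t)=(2^\beta,2^{N\beta})$.

The product of the two polynomials has coefficients $0\le z_{ij}<N^24^\beta$ for $0\le i,j\le2N-2$. Choose a prime $\pi$ with $N^24^\beta<\pi\le2N^24^\beta$. It suffices to compute these coefficients in $\mathbb F_\pi$, whose elements have at most $3\beta$ bits.

Evaluate both polynomials on a $(2N-1)\times(2N-1)$ grid in $\mathbb F_\pi^2$, using one gate for each row of coefficients and then one gate for each resulting column. Multiply the values pointwise, using one gate for each row. Interpolate by columns and then by rows. These are $O(N)$ gates of width $O(N\beta)$.

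It remains to form $\sum_{i,j}z_{ij}2^{\beta(i+Nj)}$. Divide the terms into six groups, according to whether $i<N$ and to the residue of $i+Nj$ modulo $3$. Within a group the binary digits do not overlap, so its sum is a concatenation. Five ordinary additions of $O(\lambda)$-bit integers finish the computation. This proves Lemma 5.

Now let $\lambda\ge Nb$ be the bit length of $p$. For integers $0\le y,v<2^\lambda$, let $f(x,y,v)=1$ if
$$
y\le(p-1)/2\quad\text{and}\quad y^2+p=a+x+pv,
$$
and let $f(x,y,v)=0$ otherwise. If $a+x$ is not a square modulo $p$, there is no such pair $(y,v)$. If it is a square, it has exactly one root $y\le(p-1)/2$. Since $a+x<2p$, the corresponding integer $v$ lies in $[0,p)$. Therefore
$$
\mathcal L_{p,a}(x)=\sum_{y,v}2f(x,y,v)-1.
$$
By Lemma 5, $f$ has a table circuit of cost $O(\lambda)$ and width $O(\lambda/N)$. Subtracting the all-ones tensor raises the FCTN rank by at most one. Since $b\le\lambda/N$, Lemma 3 gives $\log_2R\le O(\lambda/N^2)+2N+1$. The last two terms are absorbed when $I$ is large. $\square$

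**Theorem 3.** Under Assumption 1, there is a constant $C$ such that the following holds for all $c\ge1$ and $N\ge3$. There is a random sign tensor of FCTN rank at most $I^{Cc/N}$ on which, for all $\rho$ and $\gamma$, every algorithm of size $M^c$ has error at least $e_0-o(1)$.

**Proof:** Take $\lambda=\lceil(c+2)Nb/\sigma\rceil+1$ and the prime $p$ given by Assumption 1. Then $p^\sigma\ge M^{c+2}$, so $\mathcal L_{p,a}$ with uniform $a$ is $M^{c+2}$-pseudorandom, and Lemma 4 applies. For large $I$ we have $\lambda\le4cNb/\sigma$. Theorem 2 then bounds the rank by $I^{Cc/N}$ with $C=4C_0/\sigma$. $\square$

To interpret the theorem, fix any $c$ large enough to solve (3.1), and suppose $e_0>0$. Let $\theta_N$ be the supremum of the exponents $\theta$ for which an algorithm of size $M^c$ has vanishing error on $\mathbb T(I^\theta)$. Under Assumption 1, Theorems 1 and 3 give
$$
\frac1{\lceil N/2\rceil}\le\theta_N\le\frac{Cc}{N}.\tag{4.2}
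$$
Without a limit on computation, every exponent below $1$ is attainable.

### 4.4 Random local functions and arbitrary polynomial time

The exponent $c$ in Theorem 3 enters the rank bound. Methods that contract the cores, such as the proximal alternating minimization in [7], may take time $I^{\Theta(N^2)}$. The next theorem covers these methods as well.

**Theorem 4.** Under Assumption 2, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that the following holds for all $N\ge3$. There is a random sign tensor of FCTN rank at most $I^{C_\epsilon N^{-1/2+\epsilon}}$ on which, for all $\rho$ and $\gamma$, every algorithm of size polynomial in $M$ has error at least $e_0-o(1)$.

**Proof:** A random hypergraph with $M$ edges is too large to store in the cores. We therefore generate both the hypergraph and the seeds recursively. The construction is related to those in [26, 27, 28]. The unequal split of the input below is what keeps the cost almost quadratic. A *word* means $w$ bits, where $w\to\infty$.

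**Lemma 6.** Under Assumption 2, there are constants $t,A,B$, depending only on $\epsilon$ and on the assumption, with the following property. For all fixed integers $D,\ell\ge1$, there is a random table circuit $F_{D,\ell}$ from $D$ words to $\ell$ words such that:

(1) its width is at most $(t+1)w$;

(2) its cost is at most $(AD^{2+\epsilon}+BD^{1+\epsilon}\ell)w$;

(3) its complete table of values is $2^{cw}$-pseudorandom for every constant $c$.

To prove Lemma 6, choose an integer $t\ge5$ so large that
$$
\kappa t(4/t)^{2+\epsilon}\le\frac1{2t},\qquad\text{and hence}\qquad\kappa t(4/t)^{1+\epsilon}\le\frac18.\tag{4.3}
$$
Let $Q$ and $m\le\kappa t$ be given by Assumption 2. We use induction on $D$.

Firstly, we define the circuit. If $D\le t$, use $\ell$ independent uniformly random gates, each from $D$ words to one word. If $D>t$, put $d=\lceil D/t\rceil\le2D/t$ and $n=2^{dw}$. Split the input as $(u,v)$, where $u$ has $d$ words and $v$ has $D-d$ words. There are at most $n^t$ values of $v$. Draw independent circuits
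$$
\Gamma=F_{D-d,\,(m+t)d},\qquad\Phi=F_{2d,\,\ell}.
$$
Both have fewer than $D$ input words. Read $\Gamma(v)$ as a list of $m+t$ vertices in $\{1,\dots,n\}$. Let $j_1(v),\dots,j_m(v)$ be its first $m$ distinct members, or a fixed tuple if there are fewer than $m$. Define
$$
F_{D,\ell}(u,v)=Q\big(\Phi(u,j_1(v)),\dots,\Phi(u,j_m(v))\big),\tag{4.4}
$$
where $Q$ acts separately on each bit position. The circuit contains $m$ identical copies of $\Phi$. Selecting the vertices and applying $Q$ take ordinary Boolean circuits of total cost at most $C_t(d+\ell)w$. Property (1) is clear.

Secondly, we bound the cost. Writing it as $S(D,\ell)w$, we have
$$
S(D,\ell)\le S\big(D-d,(m+t)d\big)+mS(2d,\ell)+C_t(d+\ell).
$$
Set $B=\max(t+1,2C_t)$ and $A=2t\big(2(\kappa+1)B+C_t\big)$. Then (2) holds for $D\le t$. For $D>t$, we use
$$
D-d\le(1-1/t)D,\qquad(m+t)d\le2(\kappa+1)D,\qquad2d\le4D/t.
$$
The induction hypothesis and (4.3) give
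$$
S(D,\ell)\le\Big(A-\frac At+2(\kappa+1)B+\frac A{2t}+C_t\Big)D^{2+\epsilon}+\Big(\frac B8+C_t\Big)D^{1+\epsilon}\ell,
$$
which implies (2).

Thirdly, we prove (3). The table is uniform for $D\le t$. For $D>t$, it can be computed from the tables of $\Gamma$ and $\Phi$ by an algorithm of size $2^{O(w)}$. By induction and independence, we may replace these two tables, one after the other, by uniform tables. This changes the acceptance probability of any test of size $2^{cw}$ by $o(1)$.

A uniform list of $m+t$ vertices has fewer than $m$ distinct members with probability $O(n^{-t-1})$. Otherwise the selected tuple is uniform, by symmetry. So the tuples $(j_1(v),\dots,j_m(v))$ are within total variation distance $O(1/n)$ of an initial part of a random $(n,n^t,m)$-hypergraph $H$.

For each $u$ and each output bit position, the values of $\Phi(u,\cdot)$ form an independent uniform seed $s\in\{0,1\}^n$. The corresponding values of (4.4) form an initial part of $f_{H,Q}(s)$. There are $n\ell w\le n^2$ such seeds. Apply Assumption 2 with a constant $c'\ge3$ large enough that an algorithm of size $n^{c'}$ can generate all these strings and run the test. For a $1-o(1)$ fraction of the hypergraphs, replacing the strings by uniform strings one at a time changes the acceptance probability by at most $n^{2-c'}=o(1)$. This proves Lemma 6.

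Finally, take $D=\lceil\sqrt N\rceil$ and $w=\lceil Nb/D\rceil$. Pad $x$ with zeros to $D$ words, and let $\mathcal X_0(x)$ be the sign encoded by the first bit of $F_{D,1}(x)$. Since $M\le2^{Dw}$, this tensor is $M^c$-pseudorandom for every $c$, and Lemma 4 applies. The circuit has width $O(\sqrt N\,b)$ and cost $O(N^{3/2+\epsilon}b)$, with constants independent of $N$. Lemma 3 gives $\log_2R\le C_\epsilon N^{-1/2+\epsilon}b$ for large $b$. $\square$

## 5. Unconditional lower bounds

We now prove a threshold of the order in (4.2) for two classes of methods, without any assumption.

**Definition 6** (Sum-of-squares relaxation). For even $K$, the *degree-$K$ relaxation of rank $R$* accepts a tensor $\mathcal Y$ if there is a linear functional $L$ on the polynomials of degree at most $K$ in the entries of rank-$R$ cores such that:

- $L(1)=1$;
- $L(f^2)\ge0$ whenever $\deg f\le K/2$;
- $L\big(f\cdot(\mathrm{FCTN}(\mathcal G)(x)-\mathcal Y(x))\big)=0$ for all $x$ whenever $\deg f\le K-N$.

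The relaxation accepts every tensor of FCTN rank at most $R$, since $L$ can be evaluation at its cores.

**Theorem 5.** Let $N\ge3$, $\beta=\lceil2b/N\rceil$, $K=2^\beta\ge I^{2/N}$ and $R=\lfloor I^{45/N}\rfloor$. The following hold for large $I$.

(a) There is a random sign tensor $\mathcal X_0$ of FCTN rank at most $R$ in which any $K$ entries are independent and uniform.

(b) Suppose each entry of an estimator is a polynomial of degree at most $K/2$ in the observed values, with coefficients depending arbitrarily on $\Omega$. Then
$$
\mathbb E\|\hat{\mathcal X}-\mathcal X_0\|_F^2/M\ge1-\rho(1-\gamma)^2.
$$
The trivial estimator $(1-\gamma)\mathcal P_\Omega(\mathcal O)$ attains this bound.

(c) The degree-$K$ relaxation of rank $R$ accepts every sign tensor.

**Proof:** The cores exchange symbols in two rounds. The first round encodes the index and the second hashes the result. We show that the composite map expands every small set of indices. Deriving independence from expansion is due to Siegel [29], and the ordering by frequency in Lemma 7 is an idea of Thorup [30].

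*The first round.* Associate distinct polynomials over $\mathbb F_K$ of degree less than $\lceil N/2\rceil$ with the $I$ values of a mode. This is possible because $K^{\lceil N/2\rceil}\ge I$. Fix $N$ distinct points of $\mathbb F_K$, and let $c_k(i)$ be the value of the $i$th polynomial at the $k$th point. Put
$$
y_k(x)=\big(c_k(x_1),\dots,c_k(x_N)\big)\in\mathbb F_K^N .
$$
Two distinct polynomials agree at fewer than $N/2$ points. Hence, if $x\ne x'$, then $y_k(x)\ne y_k(x')$ for more than $N/2$ values of $k$.

*The second round.* Let $q=2^{10\beta+18}$. There are maps $h_1,\dots,h_N:\mathbb F_K^N\to\{1,\dots,q\}$ such that
$$
\sum_{l=1}^N\big(|V|-|h_l(V)|\big)\le\frac{N|V|}9\qquad\text{for all }V\subseteq\mathbb F_K^N\text{ with }|V|\le K.\tag{5.1}
$$
Indeed, choose all values independently and uniformly. For a set $V$ of size $v$, expose its $Nv$ values in order. Each repeats an earlier value of the same map with conditional probability at most $K/q$. So (5.1) fails for $V$ with probability at most $2^{Nv}(K/q)^{Nv/9}=2^{-(\beta+1)Nv}$. There are at most $2^{\beta Nv}$ such sets, and $\sum_{v\ge1}2^{-Nv}<1$. Fix maps satisfying (5.1), and put
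$$
z_l(x)=\big(h_l(y_1(x)),\dots,h_l(y_N(x))\big).
$$

*The tensor.* Take independent uniform signs $s_{l,z}$ for $1\le l\le N$ and $z\in\{1,\dots,q\}^N$, and define
$$
\mathcal X_0(x)=\prod_{l=1}^Ns_{l,z_l(x)}.\tag{5.2}
$$
Let the bond between cores $j$ and $k$ hold four symbols, which are intended to be $c_k(x_j)$, $c_j(x_k)$, $h_k(y_j)$ and $h_j(y_k)$. Core $k$ reads $y_k$ and $z_k$ from its own index and the symbols addressed to it. Its entry is $s_{k,z_k}$ if all its outgoing symbols equal $c_j(x_k)$ and $h_j(y_k)$, and is zero otherwise. For each $x$, exactly one assignment of the bonds contributes, and its value is (5.2). The bond dimension is
$$
(Kq)^2=2^{22\beta+36}\le2^{58}I^{44/N}\le R.
$$

For a set $T$ of indices, let $\partial T$ be the set of pairs $(l,z)$ such that $z_l(x)=z$ for an odd number of $x\in T$. Then $\partial(T\triangle T')=\partial T\triangle\partial T'$.

**Lemma 7** (Expansion). If $|T|\le K$, then $|\partial T|\ge N|T|/9$.

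To prove Lemma 7, fix $k$. List the distinct values of $y_k$ on $T$ in order of their multiplicities $n_1\ge n_2\ge\cdots$. Call a value *$l$-late* if an earlier value has the same image under $h_l$. Let $\tau_i$ be the number of $l$ for which the $i$th value is $l$-late. Applying (5.1) to the first $j$ values gives $\sum_{i\le j}\tau_i\le Nj/9$ for every $j$. Since the multiplicities are nonincreasing, summation by parts gives
$$
\sum_in_i\tau_i\le\frac N9\sum_in_i=\frac{N|T|}9 .
$$
Call a triple $(x,k,l)$ with $x\in T$ *bad* if $y_k(x)$ is $l$-late in the list for $k$. Summing over $k$, there are at most $N^2|T|/9$ bad triples.

Suppose that $x\ne x'$ in $T$ satisfy $z_l(x)=z_l(x')$. For each of the more than $N/2$ positions $k$ with $y_k(x)\ne y_k(x')$, one of $(x,k,l)$ and $(x',k,l)$ is bad. Thus, in each fiber of $z_l$ on $T$, all members except at most one are bad for more than $N/4$ positions. Consequently,
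$$
\Delta:=\sum_l\big(|T|-|z_l(T)|\big)\le\frac4N\cdot\frac{N^2|T|}9=\frac{4N|T|}9 .
$$
A fiber of size $v\ge2$ satisfies $v\le2(v-1)$. So the total number of singleton fibers is at least $N|T|-2\Delta\ge N|T|/9$. Each of them gives an element of $\partial T$. This proves Lemma 7.

*Proof of (a).* Write $s^U$ for the product of the signs indexed by $U$. For $1\le|T|\le K$, we have $\prod_{x\in T}\mathcal X_0(x)=s^{\partial T}$, and $\partial T$ is nonempty. All these products have mean zero, which is equivalent to (a).

*Proof of (b).* Condition on $\Omega$ and on the positions and values of the corruptions. The squared error is a polynomial of degree at most $K$ in the entries of $\mathcal X_0$. By (a), its expectation is unchanged when $\mathcal X_0$ is replaced by $\mathcal U$. For $\mathcal U$, the best estimator is the conditional mean $(1-\gamma)\mathcal P_\Omega(\mathcal O)$, whose normalized squared error is $1-\rho(1-\gamma)^2$.

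*Proof of (c).* If $N\le45$, every tensor has FCTN rank at most $I\le R$, and there is nothing to prove. For $N>45$, we use the construction of Grigoriev [31] and Schoenebeck [32]. By Lemma 7,
$$
|T|\le K\ \text{ and }\ |\partial T|\le K\quad\Longrightarrow\quad|T|\le K/4.\tag{5.3}
$$
Fix a sign tensor $\mathcal Y$. Each entry of our cores is zero or a variable $s_{l,z}$. So it suffices to define $L$ on polynomials in these variables modulo the relations $s_{l,z}^2=1$.

Call a set $U$ with $|U|\le K$ *derived* if $U=\partial T$ for some $T$ with $|T|\le K/4$. This $T$ is unique, by Lemma 7 applied to the symmetric difference of two candidates. Put $L(s^U)=\prod_{x\in T}\mathcal Y(x)$ if $U$ is derived, and $L(s^U)=0$ otherwise. In particular, $L(1)=1$.

For sets of size at most $K/2$, write $U\sim U'$ if $U\triangle U'$ is derived. This is an equivalence relation, with transitivity following from (5.3). The matrix $L(s^Us^{U'})$ vanishes between different classes. On a class with representative $U_0$, it equals $L(s^Us^{U_0})L(s^{U'}s^{U_0})$. Hence it is positive semidefinite.

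Finally, let $|U|\le K-N$. By (5.3), $U$ is derived if and only if $U\triangle\partial\{x\}$ is derived, and the two corresponding sets of indices differ exactly in $x$. Thus $L(s^Us^{\partial\{x\}})=\mathcal Y(x)L(s^U)$, which is the last condition of Definition 6. $\square$

The order $1/N$ of the rank exponent in (a) is optimal, even for 4-wise independence. An $n_1\times n_2$ sign matrix with 4-wise independent uniform entries has $\mathbb E\operatorname{tr}\big((\mathbf X\mathbf X^T)^2\big)=n_1n_2(n_1+n_2-1)$. If its rank is always at most $r$, this trace is at least $(n_1n_2)^2/r$. Hence $r\ge\min(n_1,n_2)/2$, and Lemma 1 gives $R^{\lceil N/2\rceil}\ge I/2$.

## 6. Discussion

*Rank surrogates and SVD-based decompositions.* The obstruction is present even without missing or corrupted entries.

**Corollary 1.** Take the assumption, the rank bound $R$ and the class of algorithms from either Theorem 3 or Theorem 4, and let $\delta>0$. No algorithm in the class can perform either of the following tasks with success probability $2/3$ on every input.

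(a) Accept the sign tensors of FCTN rank at most $R$, and reject the sign tensors at relative Frobenius distance more than $1/2$ from every tensor of FCTN rank at most $I^{1-\delta}$.

(b) Approximate the sign tensors of FCTN rank at most $R$ within relative Frobenius error $1/2$, while always returning the entries of a tensor of FCTN rank at most $I^{1-\delta}$.

**Proof:** By Lemma 2, the tensors of FCTN rank at most $I^{1-\delta}$ have $\exp(o(M))$ sign vectors. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the tensor $\mathcal U$ differs from each of these vectors in more than $M/4$ entries. Each such entry contributes at least $1$ to the squared distance. So $\mathcal U$ is at relative distance more than $1/2$ from all these tensors.

An algorithm for (a) would therefore distinguish $\mathcal U$ from the pseudorandom tensors of Section 4. An algorithm for (b), followed by a computation of its error, would do the same. $\square$

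The higher-order SVD turns a tensor of FCTN rank at most $R$ into a Tucker decomposition with ranks at most $R^{N-1}$, by Lemma 1. Absorbing the Tucker core into one factor gives an FCTN decomposition of rank at most $R^{N-1}$. Under Assumption 1, Corollary 1 shows that no algorithm of size $M^c$ can improve this guarantee to $R^{N/(2Cc)}$. Thus the exponent of this simple procedure has the optimal order in $N$.

*Comparison with other formats.* The proof of Theorem 1(a) also applies with all the weight on one balanced unfolding. It then recovers every bounded Tucker, TT or TR tensor with $o(I^{\lfloor N/2\rfloor})$ parameters in polynomial time. In contrast, the hard tensors of Theorem 3 have FCTN decompositions with at most $NI^{1+Cc}$ parameters, and this exponent does not grow with $N$.

*Limitations.* Theorems 3 and 4 are conditional, and they concern classical computation at finite precision. The constants in the exponents are large, so the lower bounds are informative only for high-order tensors and leave the case $N=4$ open. For algorithms whose polynomial exponent may depend arbitrarily on $N$, a gap between $1/N$ and $N^{-1/2+\epsilon}$ remains. The hard cores are specially constructed, and we make no claim about Gaussian cores. Finally, we do not claim that the tensors (5.2) defeat all efficient algorithms, since expansion alone need not imply hardness [33].

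## 7. Conclusion

We have shown that the statistical and computational limits of robust FCTN completion are far apart. Recovery with vanishing error is possible up to rank $I^{1-\epsilon}$. Under the security of the Legendre generator, polynomial-time recovery stops at rank $I^{\Theta(1/N)}$, where the FCTN nuclear norm also stops. Polynomial estimators and sum-of-squares relaxations fail at this scale unconditionally. The cause is full connectivity itself, which lets a network with small bonds carry out a pseudorandom computation. Efficient guarantees beyond this scale therefore need hypotheses on the cores in addition to a bound on the FCTN rank.
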